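\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Two-point concentration of the VC-dimension]{Two-point concentration of the VC-dimension of dense random subsets of finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ contain each element of a group of order $N$ independently with a fixed probability $p\in(0,1)$. We show that, as $N\to\infty$, the VC-dimension of the translates of $A$ is concentrated on at most two consecutive integers, and on one integer for a set of $N$ of density one. These integers are given explicitly and do not depend on the group. This sharpens the law of large numbers of Rodgers and Sahay.
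\end{abstract}

\maketitle

\section{Introduction}

\subsection{Random subsets}
In this paper we locate the VC-dimension of a random subset of fixed density in an arbitrary finite group, up to an ambiguity of at most one. We start with the definitions.

A family $\mathcal F$ of subsets of a finite set $\Omega$ \emph{shatters} $U\subseteq\Omega$ if every subset of $U$ has the form $F\cap U$ with $F\in\mathcal F$. The largest size of a shattered set is the \emph{VC-dimension} of $\mathcal F$ \cite{VC}. For a subset $A$ of a finite group $G$, we write $\VCdim(A)$ for the VC-dimension of $\{tA:t\in G\}$. We call $A$ \emph{Bernoulli sampled with parameter $p$} if it contains each element of $G$ independently with probability $p$.

Fix $0<p<1$, and put $r=1/\min(p,1-p)$ and $N=|G|$. Rodgers and Sahay \cite[Theorem 1]{RS} proved that a Bernoulli sampled set satisfies
\begin{equation}\label{eq:RS}
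|\VCdim(A)-\log_rN|\leqs 10\log_r\log_rN
\end{equation}
with probability $1-O(N^{-\eta})$ for every $\eta>0$. We know of no subsequent improvement. They also raised the possibility of sharper concentration for a wide class of groups \cite[Section 5]{RS}. We establish this for all groups.

Let $\log$ denote the natural logarithm. For $N\geqs3$ define
\[
\kappa_N=
\begin{cases}
\log_2N-\log_2\log N&\text{if }p=1/2,\\[2pt]
\log_rN-\log_r(\gamma\log\log N)&\text{if }p\neq1/2,
\end{cases}
\]
where in the second case $r>2$ and
\[
\gamma=\max_{j\in\{3,4,5,\ldots\}}\frac{j-2}{(r-1)^j}.
\]

\begin{theorem}\label{thm:main}
Fix $0<p<1$. There is a constant $C_0>0$, depending only on $p$, for which the following holds with
\[
\eps_N=\frac{34\log\log N}{\log N}\quad\text{if }p=1/2,
\qquad
\eps_N=\frac{C_0}{\sqrt{\log\log N}}\quad\text{if }p\neq1/2.
\]
If $G$ is any group of order $N\geqs 3$ and $A\subseteq G$ is Bernoulli sampled with parameter $p$, then for every $\eta>0$,
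\begin{equation}\label{eq:main}
\lfloor\kappa_N-\eps_N\rfloor\leqs\VCdim(A)\leqs\lfloor\kappa_N+\eps_N\rfloor
\end{equation}
with probability $1-O(N^{-\eta})$. The implied constant depends only on $p$ and $\eta$.
\end{theorem}

Since $\eps_N\to0$, the window of length $\asymp\log\log N$ in \eqref{eq:RS} is reduced, for large $N$, to at most two consecutive integers. The bound on the failure probability is unchanged.

\begin{remark}
The two ends of \eqref{eq:main} agree unless $\kappa_N$ is within $\eps_N$ of an integer. As a function of a large real variable $N$, the quantity $\kappa_N$ has derivative $\asymp1/N$, so this happens for $O(\eps_XX)$ integers $N\in[X,2X]$. Hence, for $N$ in a set of natural density one and for every group of order $N$, we have $\VCdim(A)=\lfloor\kappa_N\rfloor$ with probability $1-O(N^{-\eta})$.
\end{remark}

\begin{remark}
The typical value of $\log_rN-\VCdim(A)$ has order $\log\log N$ when $p=1/2$, which is the order allowed by \eqref{eq:RS}. For every other fixed $p$ it has order $\log\log\log N$.
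\end{remark}

\subsection{Random Cayley graphs}
The Cayley digraph $\Cay(G,A)$ has vertex set $G$ and an edge from $v$ to $va$ for each $v\in G$ and $a\in A$. The VC-dimension of a digraph is that of its family of out-neighborhoods. Here these are the sets $vA$, so $\VCdim(\Cay(G,A))=\VCdim(A)$. Anthony, Brightwell and Cooper \cite{ABC}, who found the thresholds for an Erd\H{o}s--R\'enyi graph to reach a given fixed VC-dimension, use the closed neighborhoods instead. Theorem~\ref{thm:main} covers that convention, and it also covers Cayley digraphs of prescribed degree. Both variants are proposed in \cite[Remarks 1.5 and 1.8]{RS}.

\begin{theorem}\label{thm:graphs}
Fix $0<p<1$ and $\eta>0$, and let $G$ be a group of order $N\geqs3$. Let $A$ be either Bernoulli sampled with parameter $p$, or uniform among the subsets of $G$ of size $\lfloor pN\rfloor$. With probability $1-O(N^{-\eta})$, the VC-dimension of $\Cay(G,A)$, defined by open or by closed neighborhoods, lies between $\lfloor\kappa_N-\eps_N\rfloor$ and $\lfloor\kappa_N+\eps_N\rfloor$.
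\end{theorem}

To deduce this, note that the closed neighborhoods are the translates of $A\cup\{1\}$. In the Bernoulli model this set has the law of $A$ conditioned on $1\in A$, an event of probability $p$. The second model is the first conditioned on $|A|=\lfloor pN\rfloor$, an event of probability $\gg N^{-1/2}$. It therefore suffices to apply Theorem~\ref{thm:main} with $\eta+1$ in place of $\eta$.

\subsection{Motivation}
The problem comes from the work of McDonald, Sahay and Wyman \cite{MSW} on the VC-dimension of the quadratic residues. In \cite{RS}, a random set of density $1/r$ serves as a model for the $r$-th power residues modulo a prime $N\equiv1\pmod r$. A first-order asymptotic gives only a coarse test of such a model, because $\log_r N$ grows so slowly. Theorem~\ref{thm:main} supplies an actual integer to compare with. For $r\geqs3$ the maximum defining $\gamma$ is attained at $j=3$, so the random model has VC-dimension
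\[
\left\lfloor\log_r\frac{(r-1)^3N}{\log\log N}+o(1)\right\rfloor .
\]
We prove nothing here about the residues themselves.

\subsection{A discussion of the proof}
Suppose $p\leqs1/2$, let $U$ have size $k\asymp\log N$, and put $\lambda=Np^k$ and $\rho=r-1$. As in \cite{RS}, think of the subsets of $U$ as coupons collected by the translates of $A$. A subset omitting $j$ points is collected $\lambda\rho^j$ times on average. If these counts were independent Poisson variables, then $U$ would be shattered with probability roughly
\[
\exp\Big(-\sum_j\binom kje^{-\lambda\rho^j}\Big).
\]
There are $e^{\Theta(k^2)}$ candidates for $U$, so the transition should occur when the sum has order $k^2$. This gives $\lambda\sim\log N$ if $p=1/2$ and $\lambda\sim\gamma\log k$ if $p<1/2$, which explains the formula for $\kappa_N$.

The tiling and covering argument of \cite{RS} obtains independence at the cost of a power of $k$ in $\lambda$. We can only afford a factor $1+o(1)$, so we must work with all the translates at once. For $p=1/2$ we use Suen's inequality for the lower bound. For the upper bound we iterate the Poincar\'e inequality, a device that goes back to Gromov and Milman \cite{GM}.

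The case $p<1/2$ is harder. Near the transition an individual $U$ is very unlikely to be shattered, so the lower bound requires a second moment argument over the choice of $U$. For the upper bound we follow \cite{RS} in looking only at subsets which omit a bounded number of points. However, the Poisson prediction cannot be used for every $U$. If $U$ is a union of right cosets of a subgroup of order $h$, then coupons typically arrive $h$ at a time, and one should expect the exponent to be divided by $h$. We introduce a parameter $h(U)$ which measures approximate symmetry of this kind. We show that it reduces the exponent by a factor of at most $h(U)k^{o(1)}$, and that it reduces the logarithm of the number of candidates by essentially the same factor. Splitting a union bound according to structure in this way is the strategy of Green \cite{Green} for cliques in random Cayley graphs.

\subsection*{Notation}
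Complementing $A$ does not change $\VCdim(A)$, so from now on $p\leqs1/2$. We put $q=1-p$, so that $r=1/p$ and $\rho=q/p=r-1$. We assume throughout that $N$ is large in terms of $p$. Implied constants and rates of convergence depend only on $p$, and on $\eta$ where it appears. A probability is \emph{negligible} if it is $O(N^{-\eta})$ for every $\eta>0$. We write $y_+=\max(y,0)$.

Let $U\subseteq G$ have size $k$. We call $gU$ the \emph{window} at \emph{position} $g$, and we call the subsets of $U$ \emph{patterns}. The pattern $K$ \emph{occurs at $g$} if the event
\[
B(U,K,g)=\{gU\setminus A=gK\}
\]
holds. Thus a pattern records the points lying outside $A$. It \emph{appears} if it occurs at some position, and otherwise it is \emph{missing}. Since $B(U,K,g)$ says that $g^{-1}A\cap U=U\setminus K$, the set $U$ is shattered exactly when every pattern appears. We write
\[
\lambda=Np^k,\qquad \mu_K=N\Pr[B(U,K,g)]=\lambda\rho^{|K|}.
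\]
Connectedness, components and isolated members of a family of windows refer to the graph joining two members when they intersect.

\section{Counting and correlation lemmas}

Two elementary facts will be used often. First, if $|U|=|U'|=k$, then $g'U'$ meets $gU$ only if $g'\in gU(U')^{-1}$, which leaves at most $k^2$ choices for $g'$. By greedy selection, as in \cite[Lemma 5]{RS}, any $n$ positions therefore include at least $n/k^2$ whose windows are pairwise disjoint. Second, $\sum_g|gU\cap W|=k|W|$ for every $W\subseteq G$, whence
\begin{equation}\label{eq:double}
\#\{g:|gU\setminus W|\leqs k/2\}\leqs2|W|.
\end{equation}

Call $U$ \emph{thin} if $|sU\cap U|\leqs2$ for every $s\neq1$.

\begin{lemma}\label{lem:thin}
The proportion of $n$-element subsets of $G$ which are thin is at least $1-n^4/N$.
\end{lemma}

\begin{proof}
Choose $v_1,\ldots,v_n\in G$ independently and uniformly. Consider the equations $v_a=v_b$ with $a\ne b$, and the equations $v_av_b^{-1}=v_cv_d^{-1}$ with $\{a,b\}$ and $\{c,d\}$ different two-element sets. There are at most $n^4$ equations. In each one some variable occurs exactly once, so it holds with probability $1/N$. If none holds, the $v_a$ are distinct, and for $s\ne1$ at most two ordered pairs $(a,b)$ satisfy $v_a=sv_b$. The lemma follows on conditioning the $v_a$ to be distinct.
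\end{proof}

For the upper bound we need to count the sets which are far from thin. Given $U$ of size $k\geqs2$, put $\dist(g,g')=|gU\setminus g'U|$. This is half the size of the symmetric difference of the two windows, so it is a left-invariant pseudometric on $G$. For integers $t\geqs1$ let
\[
f(t)=\#\{s:\dist(s,1)\leqs t\},\qquad\text{and set}\qquad h(U)=\max_{1\leqs t\leqs k/2}\frac{f(t)}t .
\]
By \eqref{eq:double}, $1\leqs f(t)\leqs2k$ for $t\leqs k/2$. In particular $1\leqs h(U)\leqs2k$.

\begin{lemma}\label{lem:count}
Suppose $k\asymp\log N$ and $1\leqs h\leqs2k$. The number of $k$-element sets $U\subseteq G$ with $h(U)\geqs h$ is at most $\exp(O(k^2(\log k)/h))$.
\end{lemma}

\begin{proof}
Given such a set, choose $1\leqs t\leqs k/2$ so that $S=\{s:|sU\setminus U|\leqs t\}$ has at least $ht$ elements. Then $t\leqs2k/h$. Call $u\in U$ good if $su\in U$ for at least half of the $s\in S$. At most $t|S|$ pairs $(s,u)\in S\times U$ have $su\notin U$, so all but at most $2t\leqs4k/h$ points of $U$ are good.

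We build a graph on $U$, starting with no edges. In each round we choose one $s\in S$ and join $u$ to $su$ whenever both lie in $U$. Suppose there are currently $c\geqs16k/h$ components. At most $4k/h$ of them have no good vertex, and at most $4k/|S|\leqs4k/h$ have more than $|S|/4$ vertices. Each of the remaining components, of which there are at least $c/2$, has a vertex $u$ such that $su$ lies in a different component for at least a quarter of the $s\in S$. By averaging, some $s$ attaches at least $c/8$ components to other components. Choosing it lowers the number of components by at least $c/16$. Hence fewer than $16k/h$ components remain after at most $n=\lceil16\log k\rceil$ rounds.

We can now describe $U$ by listing $n$ multipliers $s_1,\ldots,s_n$, one vertex from each component, and then the remaining vertices, each of them as $s_i^{\pm1}$ times an earlier vertex. There are at most $kN^{n+16k/h}(2nk)^k$ descriptions. The logarithm of this number is $O(k^2/h+k\log k)$, and $k\leqs2k^2/h$.
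\end{proof}

\begin{remark}
Describing a set by trees whose edges carry few different multipliers is an idea used by Conlon, Fox, Pham and Yepremyan \cite{CFPY} to count sets with small product set in general groups.
\end{remark}

The next lemma gathers the known inequalities that we need. They concern the independent coordinates $\one(x\in A)$, $x\in G$. Events $E_1,\ldots,E_n$ \emph{occur disjointly} for $A$ if there are pairwise disjoint sets $W_1,\ldots,W_n$ such that $E_i$ holds for every set which agrees with $A$ on $W_i$.

\begin{lemma}\label{lem:tools}
In \textup{(a)} and \textup{(b)}, let $B_i$ be finitely many events, with $B_i$ determined by the coordinates in a set $W_i$. Write $i\sim i'$ if $i\neq i'$ and $W_i\cap W_{i'}\neq\emptyset$. Put $\sigma=\sum_i\Pr[B_i]$, and suppose that $\Pr[B_i]+\sum_{i'\sim i}\Pr[B_{i'}]\leqs\delta$ for every $i$.
\begin{enumerate}
\item[(a)] If $\delta\leqs1/8$, then $\Pr[\text{no $B_i$ holds}]\geqs e^{-(1+7\delta)\sigma}$.
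\item[(b)] $\Pr[\text{no $B_i$ holds}]\leqs\exp(-\sigma+\Delta e^{2\delta})$, where $\Delta=\sum_{\{i,i'\}:\,i\sim i'}\Pr[B_i\cap B_{i'}]$.
\item[(c)] Any events $E_1,\ldots,E_n$ occur disjointly with probability at most $\prod_i\Pr[E_i]$.
\item[(d)] For a nonempty family $\B$ of subsets of $G$, let $d_T(A,\B)$ be the supremum of $\min_{A'\in\B}\sum_{x\in A\triangle A'}\alpha_x$ over nonnegative vectors $\alpha$ with $\|\alpha\|_2=1$. Then $\Pr[A\in\B]\Pr[d_T(A,\B)\geqs t]\leqs e^{-t^2/4}$ for $t\geqs0$.
\item[(e)] If $p=1/2$, every real function $Z$ of $A$ satisfies
\[
\operatorname{Var}Z\leqs\frac12\,\E\sum_{x\in G}\big(Z(A)-Z(A\triangle\{x\})\big)_+^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $y_i=(1+4\delta)\Pr[B_i]\leqs3\delta/2$. Then
\[
y_i\prod_{i'\sim i}(1-y_{i'})\geqs(1+4\delta)(1-3\delta/2)\Pr[B_i]\geqs\Pr[B_i],
\]
so the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} gives the lower bound $\prod_i(1-y_i)$. Now use $1-y\geqs e^{-y(1+y)}$ for $0\leqs y\leqs1/2$, and $(1+4\delta)(1+3\delta/2)\leqs1+7\delta$.

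Part (b) is Janson's version of Suen's inequality \cite{Janson}. Part (c) follows by induction from the case $n=2$, which is Reimer's theorem \cite{Reimer}. Part (d) is Talagrand's convex distance inequality \cite{Talagrand}; see also \cite[Chapter 7]{AS}. Part (e) is the Poincar\'e inequality on the cube, a case of the Efron--Stein inequality \cite[Theorem 3.1]{BLM}.
\end{proof}

Apply (a) to the events $B(U,K,g)$, $g\in G$, with $\delta=k^2\mu_K/N$. For every $U$ of size $k\asymp\log N$ and every pattern with $\mu_K\leqs N^{1/5}$, we obtain
\begin{equation}\label{eq:missing}
\Pr[K\text{ is missing}]\geqs(1-N^{-1/2})e^{-\mu_K}.
\end{equation}

\section{The lower bound for \texorpdfstring{$\VCdim(A)$}{VCdim(A)} in Theorem \ref{thm:main}}

Step 1 settles the case $p=1/2$. Steps 2--5 treat $p<1/2$.

\medskip
\noindent\textbf{Step 1:} Let $p=1/2$ and $k=\lfloor\kappa_N\rfloor$, so that $\log N\leqs\lambda<2\log N$. We show that $\Pr[\VCdim(A)<k]$ is negligible, which is slightly more than we need.

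By Lemma~\ref{lem:thin} there is a thin set of size $k^2$. Partition it into sets $U_1,\ldots,U_k$ of size $k$. Then $|gU_a\cap g'U_b|\leqs2$ whenever $(a,g)\neq(b,g')$. Fix patterns $K_a\subseteq U_a$, and apply Lemma~\ref{lem:tools}(b) to the $kN$ events $B(U_a,K_a,g)$. Each of their windows meets at most $k^3$ of the windows, itself included. Thus $\sigma=k\lambda$, we may take $\delta=k^32^{-k}=o(1)$, and $\Delta\leqs k^4N2^{2-2k}=o(1)$. The probability that $K_a$ is missing for every $a$ is therefore at most $2e^{-k\lambda}\leqs2N^{-k}$. Summing over the patterns gives
\[
\Pr[\text{no $U_a$ is shattered}]\leqs2(2^k/N)^k\leqs2(\log N)^{-k},
\]
which is negligible.

\medskip
\noindent\textbf{Step 2:} For the rest of the section let $p<1/2$ and $k=\lfloor\kappa_N-\eps_N\rfloor$. We first reduce the problem to a small family of patterns.

We have $\lambda=O(\log k)$ and $\lambda\geqs r^{\eps_N}\gamma\log\log N$. Since $\log k=\log\log N+O(1)$, the difference $w=\lambda-\gamma\log k$ tends to infinity, whatever the value of $C_0>0$. Also $\gamma\rho^j\geqs j-2$ for every integer $j\geqs0$. For a set $U$ of size $k$ it follows that
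\begin{equation}\label{eq:sum}
\sum_{K\subseteq U}e^{-\mu_K}\leqs\sum_{j\geqs0}\frac{k^j}{j!}\,k^{-\gamma\rho^j}e^{-w}\leqs e^{1-w}k^2=o(k^2).
\end{equation}

Put $J=\lceil5\log_\rho k\rceil$, and call a pattern \emph{rare} if it has at most $J$ elements. Any other pattern has $\mu_K\geqs k^5$. By considering at least $N/k^2$ disjoint windows, we see that it is missing with probability at most $e^{-k^3}$. There are at most $(2N)^k=e^{O(k^2)}$ pairs $(U,K)$. So, outside an event of negligible probability, all the non-rare patterns of all $k$-element sets appear.

Let $m$ be the number of rare patterns of a $k$-element set, and put
\[
\Lambda=\sum_{K\text{ rare}}\mu_K,\qquad Q=\prod_{K\text{ rare}}(1-e^{-\mu_K}).
\]
We have $m\leqs(k+1)^J$ and $e^{-\mu_K}\leqs1/2$. Using \eqref{eq:sum} for the last estimate, we get
\begin{equation}\label{eq:sizes}
m,\ \rho^J,\ \Lambda=N^{o(1)},\qquad Q\geqs e^{-o(k^2)}.
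\end{equation}
A \emph{certificate} for $U$ is a choice, for each rare pattern, of a position at which it occurs, such that the $m$ windows are pairwise disjoint. Let $D_U$ be the event that $U$ has a certificate. It remains to prove that the probability that no $D_U$ holds is negligible.

\medskip
\noindent\textbf{Step 3:} We show that, uniformly over thin sets $U$ of size $k$,
\begin{equation}\label{eq:first}
\Pr[D_U]\geqs(1-o(1))Q.
\end{equation}

Fix positive integers $n_K$, indexed by the rare patterns, with sum $n\leqs N^{1/4}$. A \emph{configuration} is a set of $n$ pairs $(K,g)$, containing $n_K$ pairs for each $K$, such that no translate of $U$ meets the windows of two different pairs. A position $g$ excludes only the positions in $gUU^{-1}UU^{-1}$. The number of configurations is therefore at least
\[
\frac{(N-nk^4)^n}{\prod_Kn_K!}=(1-o(1))\frac{N^n}{\prod_Kn_K!}.
\]

Given a configuration, condition on its $n$ events $B(U,K,g)$. Their intersection has probability $\prod_K(\mu_K/N)^{n_K}$, and the coordinates outside their windows stay independent. No other pattern can occur at one of the $n$ positions. Consider the events $B(U,K,g)$ with $K$ rare and $g$ any other position. For all but at most $nk^2$ positions the conditioning has no effect on them. For the remaining positions, $gU$ meets one conditioned window, in at most two points, so the probability increases by a factor of at most $p^{-2}$. We may thus apply Lemma~\ref{lem:tools}(a) conditionally, with
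\[
\delta=\frac{k^2\Lambda}{p^2N}=N^{-1+o(1)},\qquad\sigma\leqs\Lambda+n\delta.
\]
With conditional probability at least $(1-o(1))e^{-\Lambda}$, the configuration is then the complete list of occurrences of rare patterns.

The events so obtained are disjoint for different configurations, and each implies $D_U$. Summing over the configurations and over $(n_K)$ gives
\[
\Pr[D_U]\geqs(1-o(1))\Pr\Big[Z_K\geqs1\text{ for all rare }K,\ \sum_KZ_K\leqs N^{1/4}\Big],
\]
where the $Z_K$ are independent Poisson variables with means $\mu_K$. The event that all $Z_K\geqs1$ has probability $Q$, and conditionally on it $\sum_KZ_K$ has mean at most $2\Lambda=N^{o(1)}$. Markov's inequality now gives \eqref{eq:first}.

\medskip
\noindent\textbf{Step 4:} Call two $k$-element sets $U,U'$ \emph{separated} if $|sU\cap U'|\leqs k/2$ for every $s\in G$. Let $O_{U,U'}$ be the event that $U$ and $U'$ have certificates such that a window of one meets a window of the other. We show that separated sets satisfy
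\begin{equation}\label{eq:second}
\Pr[D_U\cap D_{U'}]\leqs(1+o(1))Q^2,\qquad\Pr[O_{U,U'}]\leqs N^{-1/6}Q^2.
\end{equation}

Let $I$ be the set of $2m$ labels $(U,K)$ and $(U',K')$, where $K$ and $K'$ are rare. For $T\subseteq I$ of size $n\geqs2$, let $C_T$ be the event that the patterns labelled by $T$ occur in a connected family of windows, one for each label, in which the windows belonging to $U$ are pairwise disjoint, as are those belonging to $U'$.

Such a family covers at least $k(1+n/4)$ points. For $n=2$ this follows from separation. For $n\geqs3$ it follows because at least $\lceil n/2\rceil\geqs1+n/4$ of the windows are pairwise disjoint. At most $nJ$ of the covered points are required to lie outside $A$, so a given choice of positions succeeds with probability at most $p^{k(1+n/4)}\rho^{nJ}$. There are at most $N(2mk^2)^n$ choices of positions: choose a spanning tree on $T$, the position of a root, and then each other position from that of its parent. By \eqref{eq:sizes}, uniformly in $n$,
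\[
\Pr[C_T]\leqs\lambda\big(2mk^2\rho^J(\lambda/N)^{1/4}\big)^n\leqs(2m)^{-n}N^{-n/5}.
\]

Suppose now that $U$ and $U'$ have certificates, and let $T\subseteq I$ label those of the $2m$ windows that are not isolated. The components partition $T$ into sets $T_1,\ldots,T_b$. The events $C_{T_1},\ldots,C_{T_b}$, together with the events that the pattern labelled $i$ appears for $i\in I\setminus T$, occur disjointly. The set $T$ has at most $(2m)^{|T|}$ partitions. By \eqref{eq:missing}, a rare pattern $K$ appears with probability at most $(1+N^{-1/2})(1-e^{-\mu_K})$, and we know that $1-e^{-\mu_K}\geqs1/2$. So by Lemma~\ref{lem:tools}(c), the probability that some pair of certificates produces a given $T$ is at most
\[
(1+N^{-1/2})^{2m}\,Q^2\,(2N^{-1/5})^{|T|}.
\]
The first factor is $1+o(1)$, and
\[
\sum_{\emptyset\ne T\subseteq I}(2N^{-1/5})^{|T|}=(1+2N^{-1/5})^{2m}-1=N^{-1/5+o(1)}.
\]
Summing over all $T$ gives the first bound in \eqref{eq:second}, and summing over nonempty $T$ gives the second.

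\medskip
\noindent\textbf{Step 5:} We finish by the second moment method, using Talagrand's inequality to make the failure probability negligible.

Let $\nu$ be the uniform probability measure on thin $k$-element sets. By Lemma~\ref{lem:thin} it is at most twice the uniform measure on all $k$-element sets. For a fixed $U$, the sets not separated from $U$ therefore have measure at most
\begin{equation}\label{eq:close}
2\cdot N2^k(k/N)^{k/2}\leqs Q^2/N.
\end{equation}
Here the inequality holds because the left side is $e^{-\Omega(k^2)}$, while $Q\geqs e^{-o(k^2)}$. Put $X=\sum_U\nu(U)\one(D_U)$. By \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:close}, we have $\E X\geqs(1-o(1))Q$ and $\E X^2\leqs(1+o(1))Q^2$. By Chebyshev's inequality, $X\geqs Q/2$ with probability $1-o(1)$.

Whenever $D_U$ holds, choose a certificate for $U$ and let $W_U$ be the union of its windows, so that $|W_U|=mk$. Otherwise put $W_U=\emptyset$. Define $\alpha_x=\sum_U\nu(U)\one(x\in W_U)$. By \eqref{eq:second} and \eqref{eq:close},
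\[
\E\|\alpha\|_2^2=\sum_{U,U'}\nu(U)\nu(U')\,\E|W_U\cap W_{U'}|\leqs2mkN^{-1/6}Q^2.
\]
Hence, with probability at least $1/2$, both $X\geqs Q/2$ and $\|\alpha\|_2\leqs N^{-1/14}Q$.

Let $A$ have these two properties, and let $\B$ be the family of sets for which no $D_U$ holds. Any $A'\in\B$ differs from $A$ somewhere on each nonempty $W_U$, since otherwise the certificate would remain valid for $A'$. Thus $\sum_{x\in A\triangle A'}\alpha_x\geqs X$, and so $d_T(A,\B)\geqs N^{1/14}/2$. Lemma~\ref{lem:tools}(d) shows that $\B$ has probability at most $2\exp(-N^{1/7}/16)$. Together with Step 2, this proves the lower bound in \eqref{eq:main}.

\section{The upper bound for \texorpdfstring{$\VCdim(A)$}{VCdim(A)} in Theorem \ref{thm:main}}

In this section $k=\lfloor\kappa_N+\eps_N\rfloor+1$. Subsets of shattered sets are shattered, so it suffices to show that the probability that some $k$-element set is shattered is negligible. We will use the bound
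\begin{equation}\label{eq:gap}
r^{\kappa_N-k}\leqs2^{-\eps_N}\leqs1-\eps_N/2.
\end{equation}
Step 6 settles the case $p=1/2$. Steps 7--10 treat $p<1/2$.

\medskip
\noindent\textbf{Step 6:} Let $p=1/2$. We show that every $U$ of size $k$ satisfies
\begin{equation}\label{eq:balanced}
\Pr[U\text{ is shattered}]\leqs3e^{-k^3}.
\end{equation}
This is enough, since there are only $e^{O(k^2)}$ such sets.

Let $Y=Y(A)$ be the number of missing patterns. By \eqref{eq:gap} we have $\lambda\leqs\log N-17\log\log N$. As $2^k\geqs N/\log N$, it follows from \eqref{eq:missing} that
\[
\E Y\geqs\tfrac12\,2^ke^{-\lambda}\geqs\tfrac12(\log N)^{16}\geqs k^{15}.
\]
Call $A$ \emph{regular} if no pattern occurs at more than $k^5$ positions. If $A$ is not regular, some pattern occurs in $k^3$ disjoint windows. This has probability at most $2^k\lambda^{k^3}/(k^3)!\leqs e^{-2k^3}$.

Put $\Phi=\sum_x(Y(A)-Y(A\triangle\{x\}))_+^2$. Changing the coordinate $x$ alters the pattern at exactly $k$ positions: for $u\in U$, the pattern $K$ at $xu^{-1}$ becomes $K\triangle\{u\}$. So $Y$ changes by at most $k$, and $\Phi\leqs Nk^2$ always. Moreover, $\sum_x(Y(A)-Y(A\triangle\{x\}))_+$ is at most the number of triples $(K,u,g)$ such that $K$ is missing and $K\triangle\{u\}$ occurs at $g$. For regular $A$ there are at most $k^6Y$ such triples, and hence $\Phi\leqs k^7Y$. It follows that for every event $F$,
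\begin{equation}\label{eq:selfbound}
\E[\Phi\one(F)]\leqs k^7\,\E[Y\one(F)]+e^{-k^3}.
\end{equation}
In particular Lemma~\ref{lem:tools}(e) gives $\operatorname{Var}Y\leqs k^7\E Y$, so $\Pr[Y\geqs2k^{14}]\geqs1/2$ by Chebyshev's inequality.

Set $s=k^{11}$ and $P_i=\Pr[Y\leqs2is]$. For an integer $0\leqs i<k^3$, let
\[
Z=\min\{(Y-2is)_+,s\}.
\]
Then $\operatorname{Var}Z\geqs s^2\Pr[Z=0]\Pr[Z=s]\geqs s^2P_i/2$. A change of one coordinate decreases $Z$ by no more than it decreases $Y$. It can decrease $Z$ only if $Y(A)\leqs(2i+1)s+k\leqs2(i+1)s$. By Lemma~\ref{lem:tools}(e) and \eqref{eq:selfbound},
\[
s^2P_i\leqs k^7\cdot2k^3s\cdot P_{i+1}+e^{-k^3}.
\]
Thus $P_i\leqs(2/k)P_{i+1}+e^{-k^3}$. Iterating gives $\Pr[Y=0]=P_0\leqs(2/k)^{k^3}+2e^{-k^3}$, which proves \eqref{eq:balanced}.

\medskip
\noindent\textbf{Step 7:} From now on let $p<1/2$. Fix an integer $j\geqs3$ with $\gamma\rho^j=j-2$, and put
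\[
\mu=\lambda\rho^j,\qquad M=\binom kje^{-\mu},\qquad R=\big\lceil\sqrt{\log k}\,\big\rceil.
\]
By \eqref{eq:gap}, $\mu\leqs(j-2)\log\log N-\frac12C_0\sqrt{\log\log N}$. For large $N$ this gives
\begin{equation}\label{eq:M}
M\geqs k^2e^{C_0R/3}.
\end{equation}
Our aim in Steps 7--9 is to prove that every $U$ of size $k$ satisfies
\begin{equation}\label{eq:key}
\Pr[U\text{ is shattered}]\leqs2\exp\Big(-\frac{Me^{-C_1R}}{h(U)}\Big),
\end{equation}
where $C_1$ depends on $p$ but not on $C_0$. The only properties of $k$ and $\mu$ used in the proof are $k\sim\log_rN$ and $\mu\leqs j\log\log N$.

Fix $U$ and write $h=h(U)$. In this step we select many patterns, no two of which can occur at nearby positions. Since $1\leqs f(2^R)\leqs f(2^{2R})\leqs2k$, there is an $L=2^i$ with $R\leqs i<2R$ such that
\begin{equation}\label{eq:doubling}
f(2L)\leqs(2k)^{1/R}f(L)\leqs e^{2R}f(L).
\end{equation}
Note that $L/\log k\to\infty$ and $L\leqs4^R=k^{o(1)}$.

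Say that two distinct $j$-element patterns $K,K'$ \emph{conflict} if $B(U,K,g)$ and $B(U,K',g')$ can hold simultaneously for some $g,g'$ with $\dist(g,g')\leqs2L$. To count the possibilities for $K'$ given $K$, we may translate so that $g=1$. There are $f(2L)$ choices for $g'$. The set $g'K'\cap U$ must equal $K\cap g'U$. The rest of $g'K'$ is a subset of $g'U\setminus U$ with at most $j$ elements, for which there are at most $(2L+1)^j$ choices. This count includes $K$ itself. So a greedy choice yields a family $\K$ of $j$-element patterns, no two in conflict, with
\[
\frac{\binom kj}{f(2L)(2L+1)^j}\leqs|\K|<k^j.
\]
By \eqref{eq:doubling}, the quantity $M'=|\K|e^{-\mu}$ satisfies
\begin{equation}\label{eq:Mprime}
M'\geqs\frac{Me^{-O(R)}}{f(L)}.
\end{equation}

\medskip
\noindent\textbf{Step 8:} For $2\leqs n\leqs|\K|$, let $F_n$ be the event that some $n$ distinct patterns of $\K$ occur in a connected family of $n$ windows. We show that
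\begin{equation}\label{eq:cluster}
\Pr[F_n]\leqs\tfrac12k^{-j}e^{-\theta n},\qquad\text{where}\quad\theta=\frac{f(L)\log(1/q)}{28h}.
\end{equation}

Take such a family. Since no two patterns of $\K$ conflict, its positions are pairwise at distance greater than $2L$. We select some of its windows, starting with an arbitrary one, $g_0U$. At each stage let $W$ be the union of the windows selected so far, and call a member of the family \emph{absorbed} if it has at most $L$ points outside $W$. Selected windows are absorbed. If some member is not absorbed, then by connectedness there is an unabsorbed member which meets an absorbed one, and we select it. Every absorbed window meets $W$, so the new position lies in $g_aUU^{-1}UU^{-1}$ for some position $g_a$ selected earlier.

The process ends with positions $g_0,\ldots,g_b$, where $1\leqs b<n$, and with every member absorbed. Write $|W|=k+D$ for the size of the final union. We claim that
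\begin{equation}\label{eq:excess}
D\geqs bL\qquad\text{and}\qquad D\geqs\frac{nf(L)}{14h}.
\end{equation}
The first bound holds because each of the last $b$ selections added more than $L$ points. For the second, the balls of radius $L$ about the $n$ positions are disjoint and each has $f(L)$ elements. Every $g$ in one of these balls satisfies $|gU\setminus W|\leqs2L$. If $D\leqs k/6$, then all such $g$ have $\dist(g,g_0)\leqs2L+D\leqs3D\leqs k/2$, and so $nf(L)\leqs f(3D)\leqs3hD$. If $D>k/6$, then \eqref{eq:double} gives $nf(L)\leqs2(k+D)\leqs14D$. This proves \eqref{eq:excess}.

We now take a union bound over the selected positions and their patterns. There are at most $Nk^j$ choices for $g_0$ and its pattern. For each later selection there are at most $k^j$ choices of the index $a$, then $k^4$ of the position and $k^j$ of the pattern. The first pattern occurs at $g_0$ with probability $\mu/N$. Each of the other $D$ points of $W$ has a prescribed state, which it takes with probability at most $q$. By \eqref{eq:excess} we have $q^D\leqs q^{bL/2}e^{-\theta n}$, so
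\[
\Pr[F_n]\leqs k^j\mu\,e^{-\theta n}\sum_{b\geqs1}\big(k^{2j+4}q^{L/2}\big)^b.
\]
Since $L/\log k\to\infty$, the sum tends to zero faster than any fixed power of $1/k$. This gives \eqref{eq:cluster}.

\medskip
\noindent\textbf{Step 9:} We prove \eqref{eq:key}. If $U$ is shattered, choose for each $K\in\K$ one position at which it occurs. Let $T\subseteq\K$ consist of the patterns whose windows are not isolated among the chosen windows. Put $\tau=M'/(8j\log k)$, and note that $0<\tau\leqs|\K|/2$.

Suppose first that $|T|\geqs\tau$. If the components with more than one member have sizes $n_1,\ldots,n_b$, then $\sum_in_i\geqs\tau$ and the events $F_{n_1},\ldots,F_{n_b}$ occur disjointly. There are at most $k^j$ possible values for each $n_i$. By Lemma~\ref{lem:tools}(c) and \eqref{eq:cluster}, this case has probability at most
\[
\sum_{b\geqs1}k^{jb}\big(\tfrac12k^{-j}\big)^be^{-\theta\tau}=e^{-\theta\tau}.
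\]

Suppose next that $|T|<\tau$. There are at most $(|\K|+1)^\tau\leqs k^{j\tau}=e^{M'/8}$ choices for $T$. The events that $K$ appears, for $K\in\K\setminus T$, occur disjointly, and by \eqref{eq:missing} each has probability at most $1-e^{-\mu}/2$. By Lemma~\ref{lem:tools}(c), this case has probability at most
\[
e^{M'/8}\big(1-\tfrac12e^{-\mu}\big)^{|\K|/2}\leqs e^{-M'/8}.
\]

The factor $f(L)$ in $\theta$ cancels the one in \eqref{eq:Mprime}, so $\theta\tau\geqs Me^{-O(R)}/h$. Also $f(L)\leqs hL\leqs4^Rh$, so $M'/8\geqs Me^{-O(R)}/h$. Adding the two cases proves \eqref{eq:key}.

\medskip
\noindent\textbf{Step 10:} We now take $C_0=3(C_1+1)$ and sum over $U$. By \eqref{eq:M} and \eqref{eq:key}, the set $U$ is shattered with probability at most $2\exp(-k^2e^R/h(U))$. Let $h$ be a power of two with $1\leqs h\leqs2k$. By Lemma~\ref{lem:count}, the sets with $h\leqs h(U)<2h$ contribute at most
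\[
2\exp\Big(\frac{k^2}h\Big(O(\log k)-\frac{e^R}2\Big)\Big)\leqs2\exp\Big(-\frac{k^2e^R}{4h}\Big)\leqs2\exp\Big(-\frac{ke^R}8\Big),
\]
because $e^R/\log k\to\infty$. There are $O(\log k)$ values of $h$. Since $k\asymp\log N$ and $R\to\infty$, the total is negligible. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Concluding remarks and further questions}

For fixed $p$, Theorem~\ref{thm:main} shows that the distribution of $\VCdim(A)$ is asymptotically a point mass unless $\kappa_N$ is within $\eps_N$ of an integer. A nondegenerate limit law of the kind asked for in \cite[Section 5]{RS} can therefore arise only along those exceptional orders, and after centering it must be a Bernoulli law. We have not determined the probabilities of the two values there, or whether they depend on the group. We also do not claim that $\eps_N$ is optimal. For $p\neq1/2$ its size comes from the choice of scale in \eqref{eq:doubling}.

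Our proofs keep $p$ fixed. The constant $\gamma$ tends to infinity as $p\to1/2$, and one may ask how the two formulas for $\kappa_N$ are joined when $p$ approaches $1/2$ with $N$. The range $p\to0$ is likewise not covered.

Finally, we have not treated symmetric generating sets, which give undirected Cayley graphs. In that model two windows are also dependent when one meets the inverse of the other, and the parameter $h(U)$ would have to take account of such overlaps.

\end{document}
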